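\documentclass[oneside,11pt]{article}

\usepackage{times,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\huge A Short Proof of Monotonicity for\\ Coded Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projections are usually stored in coded form, and similarities are then estimated from how often two codes collide. This requires the collision probability to increase with the similarity. For \textbf{uniform quantization}, Li, Mitzenmacher, and Shrivastava~\cite{LMS} proved that it does, by differentiating a bivariate normal integral. In this paper, we prove their theorem in a few lines by \textbf{conditioning on the smaller projected value}. The only inequality needed is that the normal density decreases on the positive half-line. The same proof covers the 2-bit and 1-bit schemes. By a separate argument, we recover their variance formulas for quantization with and without a random offset, and prove that the offset always increases the asymptotic variance, as they observed numerically.
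\end{abstract}

\section{Introduction}

Random projections are a standard way to compress high-dimensional data for learning and search. To save space, each projected value is replaced by a short \textbf{code}~\cite{Charikar,Datar,LMS}. This paper simplifies the analysis of the coding schemes in~\cite{LMS}, whose notation we keep.

Let $u,v\in\mathbb{R}^D$ be unit vectors with similarity $\rho=\sum_i u_iv_i$. Projecting both onto a vector of i.i.d.\ $N(0,1)$ entries produces a pair
\begin{align}\label{eqn_xy}
\left[\begin{array}{c}x\\ y\end{array}\right]\sim N\left(\left[\begin{array}{c}0\\0\end{array}\right],\ \left[\begin{array}{cc}1&\rho\\ \rho&1\end{array}\right]\right),
\end{align}
and this is repeated $k$ times independently. We write $\phi$ and $\Phi$ for the standard normal pdf and cdf. As in~\cite{LMS}, we take $\rho\geq0$ unless stated otherwise.

\subsection{Uniform Quantization}

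For a bin width $w>0$, the codes and their collision probability are
\begin{align}\label{eqn_hw}
h_w(u)=\lfloor x/w\rfloor,\qquad h_w(v)=\lfloor y/w\rfloor,\qquad P_w=\mathbf{Pr}\left(h_w(u)=h_w(v)\right).
\end{align}
The main theorem about this scheme~\cite[Theorem 1]{LMS} gives a formula for $P_w$ and states that $P_w$ increases with $\rho$. Both the similarity estimator of~\cite{LMS} and the near neighbor method of~\cite{LMS2} rest on it.

Our proof is as follows. By symmetry, it is enough to consider $0\leq x<y$. Given $x$, a collision then occurs when an independent standard normal variable falls in a certain interval of the positive half-line. As $\rho$ grows, this interval \textbf{starts closer to zero and becomes longer}, so its probability increases.

\subsection{Advantages over the Earlier Proofs}

We know of three earlier routes to the monotonicity. Each studies the probability that $x$ and $y$ both lie in a given bin $I$.
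\begin{enumerate}
\item \textbf{Differentiation.} The proof in~\cite{LMS} differentiates in $\rho$, evaluates the resulting integrals, and finds the sign by completing a square and comparing exponents. Plackett's identity~\cite{Plackett} shortens the calculation, but the identity and the final inequality must still be proved.
\item \textbf{Hermite expansion.} Mehler's formula~\cite{Mehler} writes the probability as a power series in $\rho$ with nonnegative coefficients. Here the work lies in establishing the expansion.
\item \textbf{Mixtures.} The method used for equicorrelated normal vectors (see \v{S}id\'ak~\cite{Sidak} and Tong~\cite{Tong}) makes $x$ and $y$ conditionally independent given a hidden normal variable $Z$, so that the probability is $E[\mathbf{Pr}(x\in I\mid Z)^2]$. To compare two similarities, one splits $Z$ into two further normal variables and applies the conditional Jensen inequality. Strict increase, which the estimator needs, requires the equality case as well.
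\end{enumerate}
Our proof takes no derivative, uses no expansion, and needs neither hidden variables nor convexity. It conditions on $x$, as one does anyway to obtain the formula for $P_w$, and compares two integrands pointwise. Strictness comes from the same comparison. In exchange, it uses the fact that zero is a bin boundary, which the three routes above do not need. This holds for every scheme proposed in~\cite{LMS}, so the theorem is proved in full.

Splitting a bivariate normal probability along the diagonal is an old device. The closest precedent we know is the half-line formula
\begin{align}\notag
\mathbf{Pr}(x\leq t,\ y\leq t)=2\int_{-\infty}^t\phi(z)\,\Phi\left(z\sqrt{\frac{1-\rho}{1+\rho}}\right)dz;
\end{align}
see Steck and Owen~\cite{SteckOwen} and Meyer~\cite[(3.19)]{Meyer}. Our observation, which we have not seen elsewhere, is that the same split makes the monotonicity evident for a bounded bin on one side of zero.

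\subsection{Organization}

Section~\ref{sec_hw} contains the entire proof of the main theorem and uses nothing from the later sections. Section~\ref{sec_var} derives the estimation variance and compares it with that of the random offset scheme of~\cite{Datar}. Section~\ref{sec_bits} treats the 2-bit and 1-bit schemes, and Section~\ref{sec_conclusion} concludes.

\section{The Collision Probability of $h_w$}\label{sec_hw}

For the pair (\ref{eqn_xy}), let $Q_{s,t}(\rho)=\mathbf{Pr}\left(x\in[s,t),\ y\in[s,t)\right)$. We first treat a single bin.

\begin{lemma}\label{lem_Q}
If $0\leq s<t\leq\infty$, then $Q_{s,t}(\rho)$ is strictly increasing for $0\leq\rho<1$.
\end{lemma}
\noindent\textbf{Proof:}\ \ Write $y=\rho x+\sqrt{1-\rho^2}\,\xi$, where $\xi\sim N(0,1)$ is independent of $x$. Equivalently,
\begin{align}\label{eqn_ab}
\xi=ax+b(y-x),\qquad\text{where}\quad a=\sqrt{\frac{1-\rho}{1+\rho}},\quad b=\frac{1}{\sqrt{1-\rho^2}}.
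\end{align}
Given $x=z<t$, the event $x<y<t$ therefore says that $\xi$ lies in the interval with left endpoint $az$ and length $b(t-z)$. Since $x$ and $y$ are exchangeable and $\mathbf{Pr}(x=y)=0$,
\begin{align}\label{eqn_key}
Q_{s,t}(\rho)=2\,\mathbf{Pr}(s\leq x<y<t)=2\int_s^t\phi(z)\int_0^{b(t-z)}\phi(az+\tau)\,d\tau\,dz.
\end{align}
Now increase $\rho$. Then $b$ increases, so the range of integration can only grow. Also $a$ decreases, so $\phi(az+\tau)$ strictly increases for all $z,\tau>0$.\hfill$\Box$

\begin{theorem}[{\cite[Theorem 1]{LMS}}]\label{thm_Pw}
For every $w>0$, the collision probability $P_w$ is a strictly increasing function of $\rho\in[0,1]$. For $\rho<1$,
\begin{align}\label{eqn_Pw}
P_w=2\sum_{i=0}^\infty\int_{iw}^{(i+1)w}\phi(z)\left[\Phi\left(\frac{(i+1)w-\rho z}{\sqrt{1-\rho^2}}\right)-\Phi\left(\frac{iw-\rho z}{\sqrt{1-\rho^2}}\right)\right]dz.
\end{align}
At $\rho=0$, this reduces to
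\begin{align}\label{eqn_Pw0}
P_w=2\sum_{i=0}^\infty\left[\Phi((i+1)w)-\Phi(iw)\right]^2.
\end{align}
\end{theorem}
\noindent\textbf{Proof:}\ \ Since $(-x,-y)$ has the same law as $(x,y)$, we have $P_w=2\sum_{i\geq0}Q_{iw,(i+1)w}(\rho)$. This is strictly increasing on $[0,1)$ by Lemma~\ref{lem_Q}, and hence on $[0,1]$, because $P_w=1$ at $\rho=1$. Given $x=z$, the law of $y$ is $N(\rho z,1-\rho^2)$, so
\begin{align}\label{eqn_Q}
Q_{s,t}(\rho)=\int_s^t\phi(z)\left[\Phi\left(\frac{t-\rho z}{\sqrt{1-\rho^2}}\right)-\Phi\left(\frac{s-\rho z}{\sqrt{1-\rho^2}}\right)\right]dz.
\end{align}
This gives (\ref{eqn_Pw}). At $\rho=0$ the bracket does not depend on $z$, which gives (\ref{eqn_Pw0}).\hfill$\Box$\\

\noindent\textbf{Remark:}\ The proof of monotonicity hardly uses normality. Suppose $(x,\xi)$ has a density $\psi(z^2+\xi^2)$ with $\psi$ nonincreasing. Both symmetries used above still hold, and the integrand in (\ref{eqn_key}) becomes $\psi(z^2+(az+\tau)^2)$. Hence $P_w$ is nondecreasing in $\rho\geq0$. This includes projection vectors drawn uniformly from the unit sphere in dimension $D\geq4$, for which $\psi(r)$ is proportional to $(1-r)^{(D-4)/2}$ on $[0,1)$ and vanishes elsewhere.

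\section{Analysis of $h_w$ and $h_{w,q}$ for Similarity Estimation}\label{sec_var}

The scheme $h_{w,q}$ of~\cite{Datar} uses the codes $\lfloor(x+q)/w\rfloor$ and $\lfloor(y+q)/w\rfloor$, where the offset $q$ is uniform on $(0,w)$ and independent of $(x,y)$. Let $P_{w,q}$ be its collision probability, and let $d=2(1-\rho)$. The estimation variances depend on the slopes of $P_w$ and $P_{w,q}$, so here we do need derivatives. A prime denotes $\partial/\partial\rho$, and in this section $\rho$ may be negative.

\begin{lemma}\label{lem_slope}
For $-1<\rho<1$, both $P_w$ and $P_{w,q}$ are smooth in $\rho$, with
\begin{align}\label{eqn_dPw}
P_w'&=\frac{1}{\pi\sqrt{1-\rho^2}}\sum_{i=0}^\infty\left(e^{-\frac{(i+1)^2w^2}{1+\rho}}+e^{-\frac{i^2w^2}{1+\rho}}-2e^{-\frac{w^2}{2(1-\rho^2)}}e^{-\frac{i(i+1)w^2}{1+\rho}}\right),\\\label{eqn_dPwq}
P_{w,q}'&=\frac{2}{w\sqrt d}\left[\phi(0)-\phi\left(w/\sqrt d\right)\right]>0.
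\end{align}
Moreover, with $M=\sum_{n\in\mathbb{Z}}e^{-\pi^2n^2(1+\rho)/w^2}$,
\begin{align}\label{eqn_M}
P_w\leq MP_{w,q},\qquad 1-P_w\leq M(1-P_{w,q}),\qquad P_w'>MP_{w,q}'.
\end{align}
\end{lemma}
\noindent\textbf{Proof:}\ \ See Appendix~\ref{app_slope}.\hfill$\Box$\\

In particular, $P_w$ is strictly increasing for negative similarities too. Define the estimators $\hat\rho_w$ and $\hat\rho_{w,q}$ by inverting $P_w$ and $P_{w,q}$ on $(-1,1)$ at the observed fraction of collisions among the $k$ projections. If this fraction is below or above the range of the function, the estimate is $-1$ or $1$, respectively.

\begin{theorem}\label{thm_V}
Fix $w>0$ and $-1<\rho<1$. As $k\rightarrow\infty$,
\begin{align}
Var(\hat\rho_w)&=\frac{V_w}{k}+O\left(\frac1{k^2}\right),&V_w&=\frac{P_w(1-P_w)}{(P_w')^2},\\
Var(\hat\rho_{w,q})&=\frac{V_{w,q}}{k}+O\left(\frac1{k^2}\right),&V_{w,q}&=\frac{P_{w,q}(1-P_{w,q})}{(P_{w,q}')^2}.
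\end{align}
\end{theorem}
\noindent\textbf{Proof:}\ \ See Appendix~\ref{app_V}.\hfill$\Box$\\

With (\ref{eqn_dPw}) and (\ref{eqn_dPwq}) inserted, these are Theorems 3 and 2 of~\cite{LMS}. Their special formula at $\rho=0$ follows from (\ref{eqn_Pw0}), because (\ref{eqn_dPw}) then reads $P_w'=2\sum_{i\geq0}[\phi((i+1)w)-\phi(iw)]^2$.

The claim in~\cite{LMS} that $h_w$ is more accurate than $h_{w,q}$ at every bin width is supported there by plots. We can now prove it for the leading variance constants.

\begin{theorem}\label{thm_compare}
$V_w<V_{w,q}$ for all $w>0$ and $-1<\rho<1$.
\end{theorem}
\noindent\textbf{Proof:}\ \ By (\ref{eqn_M}), the numerator of $V_w$ is at most $M^2$ times the (positive) numerator of $V_{w,q}$. Its denominator is more than $M^2$ times the denominator of $V_{w,q}$.\hfill$\Box$

\section{The 2-Bit Scheme $h_{w,2}$ and the 1-Bit Scheme $h_1$}\label{sec_bits}

The 2-bit scheme of~\cite{LMS} cuts the line at $-w$, $0$, and $w$. The 1-bit scheme~\cite{Charikar} cuts it only at $0$. Let $P_{w,2}$ and $P_1$ be their collision probabilities. The first formula below is Sheppard's~\cite{Sheppard}, and the second is from~\cite[Theorem 4]{LMS}.

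\begin{theorem}\label{thm_bits}
Both $P_1$ and $P_{w,2}$ are strictly increasing in $\rho\in[0,1]$. For $\rho<1$,
\begin{align}
P_1=1-\frac{\cos^{-1}\rho}{\pi},\qquad P_{w,2}=P_1-4\int_0^w\phi(z)\,\Phi\left(\frac{-w+\rho z}{\sqrt{1-\rho^2}}\right)dz.
\end{align}
\end{theorem}
\noindent\textbf{Proof:}\ \ We have $P_1=2Q_{0,\infty}$ and $P_{w,2}=2Q_{0,w}+2Q_{w,\infty}$, and both equal 1 at $\rho=1$. Lemma~\ref{lem_Q} thus gives the monotonicity.

Let $\theta=\cos^{-1}\rho$, so that $a=\tan(\theta/2)$ in (\ref{eqn_ab}). The event $0\leq x<y$ is the sector $\{x\geq0,\ \xi>ax\}$, whose angle is $(\pi-\theta)/2$. Four times its probability is $P_1=1-\theta/\pi$.

The signs agree while the 2-bit codes differ with probability $4\,\mathbf{Pr}(0\leq x<w\leq y)$, by symmetry. Conditioning on $x$ gives the second formula.\hfill$\Box$

\section{Conclusion}\label{sec_conclusion}

Coded random projections are useful because more similar vectors collide more often. For the uniform, 2-bit, and 1-bit schemes, this can be read from the single formula (\ref{eqn_key}), in which neither the integrand nor the range of integration can shrink as $\rho$ grows. Our variance comparison also confirms the advice of~\cite{LMS} to drop the random offset when estimating similarities of normalized data from collision counts.

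\appendix

\section{Proof of Lemma~\ref{lem_slope}}\label{app_slope}

Let $f$ be the joint density of $(x,y)$, and put $B=(t-\rho z)/\sqrt{1-\rho^2}$. Then $\phi(z)\phi(B)=\sqrt{1-\rho^2}\,f(z,t)$ and $B'=(\rho t-z)/(1-\rho^2)^{3/2}$. Hence
\begin{align}\notag
\frac{\partial}{\partial\rho}\left[\phi(z)\Phi(B)\right]=\frac{\rho t-z}{1-\rho^2}\,f(z,t)=\frac{\partial}{\partial z}f(z,t),
\end{align}
which is a form of Plackett's identity~\cite{Plackett}. Formula (\ref{eqn_Q}) holds for all real $s<t$ and $|\rho|<1$. Differentiating it therefore gives the expression found in~\cite[Lemma 1]{LMS}:
\begin{align}\label{eqn_corner}
Q_{s,t}'=f(s,s)+f(t,t)-2f(s,t).
\end{align}

For a fixed offset $c\in[0,w]$, the collision probability is $C(c)=\sum_{i\in\mathbb{Z}}Q_{iw-c,\,(i+1)w-c}$. Thus
\begin{align}\notag
P_w=C(0),\qquad P_{w,q}=\frac1w\int_0^wC(c)\,dc.
\end{align}
For the $i$th bin, (\ref{eqn_corner}) and each of its $\rho$-derivatives are $O(e^{-\gamma i^2})$ for some $\gamma>0$, uniformly in $c$ and for $\rho$ in a compact subset of $(-1,1)$. So both probabilities are smooth, and we may differentiate inside the sum and the integral. Take $c=0$, pair each negative bin with its mirror image, and use $s^2-2\rho st+t^2=(t-s)^2+2(1-\rho)st$ in the exponent of $f$. This gives (\ref{eqn_dPw}).

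The midpoint $m=(x+y)/2\sim N(0,(1+\rho)/2)$ and the difference $\delta=x-y\sim N(0,d)$ are independent. If $p$ and $\eta$ are their densities, then $f(x,y)=p(m)\eta(\delta)$, since the change of variables preserves area. The density of $m\bmod w$ on $[0,w)$ is $g/w$, where
\begin{align}\notag
g(z)=w\sum_{i\in\mathbb{Z}}p(z+iw)=\sum_{n\in\mathbb{Z}}e^{-\pi^2n^2(1+\rho)/w^2}\cos\frac{2\pi nz}{w}.
\end{align}
The second expression is the Fourier series of the smooth periodic function $g$, whose coefficients are the values of the characteristic function of $m$ at $2\pi n/w$. It shows that $g$ has average 1 over a period, that $g\leq g(0)=M$, and that $g(w/2)<M$. Summing (\ref{eqn_corner}) over the bins gives
\begin{align}\notag
\frac{\partial C(c)}{\partial\rho}=\frac2w\left[\eta(0)\,g(-c)-\eta(w)\,g(w/2-c)\right].
\end{align}
Averaging over $c$ yields $P_{w,q}'=\frac2w[\eta(0)-\eta(w)]$, which is (\ref{eqn_dPwq}). Setting $c=0$ yields
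\begin{align}\notag
P_w'=\frac2w\left[\eta(0)M-\eta(w)\,g(w/2)\right]>MP_{w,q}'.
\end{align}

Finally, let $A$ be the set of $(z,\delta)\in[0,w)\times\mathbb{R}$ with $\lfloor(z+\delta/2)/w\rfloor=\lfloor(z-\delta/2)/w\rfloor$. The scheme $h_w$ has a collision exactly when $(m\bmod w,\ \delta)\in A$, and $h_{w,q}$ has one exactly when $((m+q)\bmod w,\ \delta)\in A$. These two pairs have densities $g(z)\eta(\delta)/w$ and $\eta(\delta)/w$. The first is at most $M$ times the second. Integrating over $A$ and over its complement proves the first two inequalities in (\ref{eqn_M}).

\section{Proof of Theorem~\ref{thm_V}}\label{app_V}

As in~\cite{LMS}, we use the delta method. For either scheme, let $P$ be the collision probability, $P+\epsilon$ the observed fraction of collisions, and $\hat\rho$ the estimate. The binomial moments are
\begin{align}\notag
E\epsilon=0,\qquad E\epsilon^2=\frac{P(1-P)}{k},\qquad E\epsilon^3=O(k^{-2}),\qquad E\epsilon^4=O(k^{-2}).
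\end{align}
By Lemma~\ref{lem_slope}, the inverse function is smooth near $P$. Hence, for a constant $\kappa$,
\begin{align}\notag
\hat\rho-\rho=\epsilon/P'+\kappa\epsilon^2+O(|\epsilon|^3).
\end{align}
This holds uniformly over all possible $\epsilon$, because $|\hat\rho|\leq1$ and $|\epsilon|\leq1$. It follows that $E(\hat\rho-\rho)=O(k^{-1})$ and
\begin{align}\notag
E(\hat\rho-\rho)^2=\frac{E\epsilon^2}{(P')^2}+\frac{2\kappa\,E\epsilon^3}{P'}+O(E\epsilon^4)=\frac{P(1-P)}{k(P')^2}+O(k^{-2}).
\end{align}
Subtracting the squared bias, which is $O(k^{-2})$, proves the theorem.

\end{document}
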